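\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Rm}{R^{\rm m}_T}

\title{A Short Proof and a Correction of the\\ Mutual Regret Bound for Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained regret analysis of Multi-agent-UCRL, an algorithm of Tuynman and Ortner for $\aleph$ agents that learn different tasks in a common environment with $S$ states and diameter $D$. Their main theorem cannot be proved as stated: a two-state example shows that its bound fails, for every algorithm, when there are many agents. We prove the bound for all parameter values after adding a term logarithmic in the horizon. The original bound, with its constant 15, follows at all horizons if $\aleph^2\le 30DS$, and for every $\aleph$ beyond an explicit horizon. If each agent ends its episodes on its own, the same proof needs only $\aleph\le 30DS$, a range that is optimal in $D$ up to logarithmic factors.
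\end{abstract}

\section{Introduction}

Experience gathered on one task should help with other tasks in the same environment. In reinforcement learning (RL) this is hard to turn into a guarantee, since the task determines which part of the environment a learner sees. Tuynman and Ortner \cite{TO} proposed to let several agents learn their tasks simultaneously and to measure the benefit of sharing data by the sum of their regrets, called the \emph{mutual regret}. This paper gives an elementary analysis of their algorithm.

\subsection{The Mutual Regret Bound}

Consider $\aleph$ agents with individual rewards and common transition probabilities, on $S$ states and $A$ actions, with diameter $D$. For $\delta\in(0,1)$ and a horizon $T$ we write throughout
\[
  L:=\log\big(8A\aleph T/\delta\big).
\]
Theorem~1 of \cite{TO} asserts that, with probability at least $1-\delta$, the mutual regret of Multi-agent-UCRL satisfies for all $T$
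\begin{equation}\label{eq:claim}
  \Rm\le 15\big(D\sqrt S+\sqrt\aleph\big)\sqrt{SA\aleph TL}.
\end{equation}
In this generality the assertion is false. A wrong first action can cost an agent about $D$, and sharing does not help before anything has been observed. So regret of order $D\aleph$ is unavoidable, and for large $\aleph$ this can exceed \eqref{eq:claim}. We therefore prove a corrected statement and derive \eqref{eq:claim} from it under explicit conditions.

\subsection{Related Work}

The argument in \cite{TO} is a sketch that takes its main steps from the analysis of UCRL2 by Jaksch, Ortner, and Auer \cite{JOA}. The simplest version of that analysis known to us is in Chapter~38 of Lattimore and Szepesv\'ari \cite{LS}, for one agent with known rewards. Our overall plan of optimism, telescoping within episodes, and counting doublings is that of \cite{JOA}. As in \cite{LS,FPL}, we use one event on which all confidence intervals hold. Bounds on the span of a value vector by the gain times the diameter are due to Bartlett and Tewari \cite{BT}; see also \cite{LS}.

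For parallel agents with a common task, Agarwal, Ganguly, and Aggarwal \cite{AGA} analyze a synchronized variant of UCRL2. Summing confidence widths by counting the large ones and then sorting is an idea of Russo and Van Roy \cite{RVR}. It has been used for RL in \cite{OVR} and for parallel bandits in \cite{Chan}.

Our concentration lemma is a sub-Gaussian form of an inequality that Chen, Qian, Rakhlin, and Zhivotovskiy \cite{CQRZ} state for dyadic martingales. We include a proof and claim no novelty for it. The reduction of $\ell_1$-deviations to subsets of states is as in Weissman et al.\ \cite{W}.

\subsection{Contributions and Outline}

Our analysis consists of three short lemmas and one identity that is summed over agents and steps. It uses no regret estimate from \cite{TO} or \cite{JOA} and no theory of extended MDPs. The only inequalities we import are Hoeffding's lemma and the Azuma--Hoeffding inequality. We also give the counterexample to \eqref{eq:claim}, which we have not seen noted before.

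Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:bounds} describes the algorithm and states the results. Section~\ref{sec:disc} compares the proof with earlier ones, and Section~\ref{sec:open} says what remains open. The proofs of the two theorems are in the appendices.

\section{MDP Preliminaries}\label{sec:prelim}

\subsection{Assumptions and the Diameter}

Agents $\alpha=1,\dots,\aleph$ act in Markov decision processes (MDPs) with the same states, actions, and transition probabilities $p(\cdot\mid s,a)$. At step $t$, agent $\alpha$ is in state $s^\alpha_t$ and chooses an action $a^\alpha_t$. It receives a reward $r^\alpha_t\in[0,1]$ with mean $r^\alpha(s^\alpha_t,a^\alpha_t)$ and moves to $s^\alpha_{t+1}\sim p(\cdot\mid s^\alpha_t,a^\alpha_t)$. Let $\F_t$ be the history of all agents up to and including their actions at step $t$. Given $\F_t$, the outcomes of different agents are independent, as is implicit in \cite{TO}.

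The \emph{diameter} $D$, assumed finite, is the least number such that for any states $s,s'$ some policy leads from $s$ to $s'$ in at most $D$ steps in expectation. The \emph{span} of a vector $u$ is $\spn(u):=\max_s u(s)-\min_s u(s)$.

\subsection{Mutual Regret}

Let $\rho^{*,\alpha}\in[0,1]$ be the optimal long-run average of the expected rewards of agent $\alpha$. It does not depend on the initial state. The mutual regret is
\[
  \Rm:=\sum_{\alpha=1}^{\aleph}\sum_{t=1}^T\big(\rho^{*,\alpha}-r^\alpha_t\big).
\]
In particular, $\Rm\le\aleph T$.

\section{Regret Bounds for Multi-Agent Learning}\label{sec:bounds}

\subsection{The Algorithm}

Let $N^\alpha_t(s,a)$ be the number of visits of agent $\alpha$ to $(s,a)$ before step $t$, and let $N_t:=\sum_\alpha N^\alpha_t$. Let $\hat r^\alpha_t(s,a)$ be the agent's own empirical mean reward, and $\hat p_t(\cdot\mid s,a)$ the empirical transition distribution of all agents together. Without samples, the estimates are an arbitrary reward in $[0,1]$ and an arbitrary distribution. A reward $\tilde r$ and a distribution $\tilde p$ are \emph{plausible} for $(s,a)$ at step $t$ if
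\begin{equation}\label{eq:conf}
  |\tilde r-\hat r^\alpha_t(s,a)|\le\sqrt{\frac{7\log(2SA\aleph t/\delta)}{2\max\{1,N^\alpha_t(s,a)\}}},
  \qquad
  \|\tilde p-\hat p_t(\cdot\mid s,a)\|_1\le\sqrt{\frac{14S\log(2At/\delta)}{\max\{1,N_t(s,a)\}}}.
\end{equation}
These are the confidence intervals of \cite{TO}. It will not matter whether $\tilde r$ is also restricted to $[0,1]$.

When agent $\alpha$ starts an episode at step $\tau$, it forms the operator
\begin{equation}\label{eq:op}
  (\Phi u)(s):=\max\big\{\tilde r+\tilde p\cdot u \;:\; a \text{ an action},\ \tilde r,\tilde p \text{ plausible for $(s,a)$ at step }\tau\big\}.
\end{equation}
It runs extended value iteration with accuracy $1/\sqrt\tau$, that is, it iterates $\Phi$ until it has a vector $u$ with
\begin{equation}\label{eq:stop}
  \spn(\Phi u-u)\le 1/\sqrt\tau .
\end{equation}
During the episode it plays in each state an action attaining the maximum in \eqref{eq:op}.\footnote{Termination of the iteration is treated in \cite{JOA}. It is needed only for the algorithm to be defined: our analysis applies to any $u$ satisfying \eqref{eq:stop}, however it was found.}

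A triple $(\alpha,s,a)$ \emph{doubles} when the number of visits of $\alpha$ to $(s,a)$ within its current episode reaches $\max\{1,N^\alpha_\tau(s,a)\}$. We treat two rules together, writing $\kappa$ for the number of agents interrupted by a doubling.
\begin{itemize}
\item \emph{Joint episodes} ($\kappa=\aleph$): a doubling ends the episode of every agent. This is Multi-agent-UCRL as defined in \cite{TO}.
\item \emph{Individual episodes} ($\kappa=1$): a doubling of $(\alpha,s,a)$ ends only the episode of agent $\alpha$.
\end{itemize}

\subsection{Upper Bound on the Mutual Regret}

\begin{theorem}\label{thm:upper}
Under either rule, with probability at least $1-\delta$, for all $T\ge1$,
\[
  \Rm\le\big(12D\sqrt S+15\sqrt\aleph\big)\sqrt{SA\aleph TL}\;+\;\kappa\aleph DSA\log_2(8T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The gap between 12 and 15 often pays for the last term.

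\begin{corollary}\label{cor}
With probability at least $1-\delta$, the bound \eqref{eq:claim} holds for all $T$ with $4T\ge\kappa^2\aleph AL$. If $\kappa\aleph\le30DS$, it holds on the same event for all $T\ge 1$.
\end{corollary}

\begin{proof}
We have $\log_2(8T)\le\frac32L$. So if $4T\ge\kappa^2\aleph AL$, the last term in Theorem~\ref{thm:upper} is at most $3DS\sqrt{A\aleph TL}$. If instead $4T<\kappa^2\aleph AL$ and $\kappa\aleph\le30DS$, then $\aleph T\le225D^2S^2AL$, and hence $\Rm\le\aleph T\le15DS\sqrt{A\aleph TL}$.
\end{proof}

Thus Theorem~1 of \cite{TO} holds exactly as stated, for the unchanged algorithm, whenever $\aleph^2\le30DS$. For any other $\aleph$ its bound holds as soon as $4T\ge\aleph^3AL$. With individual episodes, the condition $\aleph\le30DS$ includes the whole range $\aleph<D\sqrt S$ for which \cite{TO} deduce a regret of $\tilde O(DS\sqrt{AT/\aleph})$ per agent.

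\subsection{Lower Bound on the Mutual Regret}

Some additional term or condition is necessary, as we show in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every algorithm and all $\aleph,T\ge1$ there is an MDP with $S=A=2$ and $D=2T$, with the same rewards for all agents, in which $\Rm\ge\aleph T/4=D\aleph/8$ with probability at least $1/4$.
\end{theorem}

Take $\delta=1/5$. For this MDP the right-hand side of \eqref{eq:claim} equals
\[
  30\sqrt{\log(80\aleph T)}\,\Big(\sqrt{8T/\aleph}+1/\sqrt T\Big)\,\aleph T .
\]
For $T=10^8$ and $\aleph=10^{16}$ this is less than $0.09\,\aleph T$, which refutes Theorem~1 of \cite{TO}. The same instance refutes their Theorem~2 on shared rewards, whose bound $34DS\sqrt{A\aleph TL}$ is less than $0.15\,\aleph T$ here. Moreover, the displayed expression is $o(\aleph T)$ for $\aleph=\lceil D\log^2D\rceil$ and $D\to\infty$. So no algorithm can improve the dependence on $D$ in the condition $\aleph\le30DS$ by more than logarithmic factors.

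\section{Discussion}\label{sec:disc}

Compared with the proof in \cite{TO} and the parts of \cite{JOA} on which it rests, there are three simplifications.

First, we never consider the average reward of an optimistic MDP. In \cite{JOA}, optimism comes from convergence and error theorems for value iteration in an extended MDP, and a separate finite-horizon argument bounds the span of the iterates. In \cite{LS} one solves the optimality equation of the extended MDP. Lemma~\ref{lem:opt} gets both optimism and the span bound from one inequality in the \emph{true} MDP.

Second, the earlier proofs sum the confidence widths by an inductive inequality over episodes, followed by Jensen's inequality. The induction assumes that an episode adds at most $\max\{1,N\}$ samples to a count $N$. This fails for pooled counts, since many agents can make their first visit together. Lemma~\ref{lem:count} replaces both steps by one counting argument. It covers own and pooled counts alike, and it does not require the agents' episodes to be aligned.

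Third, the regret is not split by episodes. There is no term for episodes with failing confidence intervals, and one martingale carries both reward and transition noise. Lemma~\ref{lem:conc} also removes the union bound over sample sizes. For pooled samples that union bound would cost a factor $\aleph$, which the transition radius in \eqref{eq:conf} does not allow for.

Two steps in Appendix~A of \cite{TO} account for the difference between \eqref{eq:claim} and Theorem~\ref{thm:upper}. At the end, a term of order $DSA\aleph\log T$ is absorbed by a case distinction at $T\approx34^2A\aleph\log(\aleph T/\delta)$. Below that horizon the trivial bound $\aleph T$ does not imply \eqref{eq:claim} for large $\aleph$, and this is where the counterexample lies. Earlier, each episode is charged $D$ once, although at the end of a joint episode all $\aleph$ agents change their value vectors. This is the origin of our factor $\kappa$.

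\section{Open Questions}\label{sec:open}

Theorem~\ref{thm:lower} forces an additive term of order $D\aleph$. For fixed $S$ and $A$, individual episodes attain this up to a logarithm. We do not know whether joint episodes really lose a further factor $\aleph$. In particular, for joint episodes and horizons with $4T<\aleph^3AL$, we neither prove nor refute \eqref{eq:claim} in the range $\sqrt{30DS}<\aleph\le30DS$. The best dependence of the additive term on $S$ and $A$ is also left open.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two standard facts \cite[Appendix~A.1]{CBL}. \emph{Hoeffding's lemma}: a centered random variable $X$ with values in an interval of length $c$ satisfies $\E e^{\lambda X}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. \emph{Azuma--Hoeffding}: a sum of $n$ martingale differences, each lying in an interval of length $c$ determined by the past, exceeds $c\sqrt{nx}$ with probability at most $e^{-2x}$.

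\subsection{Confidence Intervals}

\begin{lemma}[cf.\ \cite{CQRZ}]\label{lem:conc}
Let $Y_t,n_t$ be adapted to $(\F_t)$ with $Y_1=n_1=0$. Suppose that $v_t:=n_{t+1}-n_t\ge0$ is $\F_t$-measurable and that $\E[e^{\lambda(Y_{t+1}-Y_t)}\mid\F_t]\le e^{\lambda^2v_t/8}$ for all real $\lambda$. Then $\mathbb P(Y_t^2>xn_t)\le te^{-x}$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $Z_t:=\exp(Y_t^2/n_t)\ge1$, with $0/0:=0$. If $v_t=0$, then $Y_{t+1}=Y_t$ and $Z_{t+1}=Z_t$. Otherwise put $\theta:=n_t/(n_t+v_t/2)$ and $\lambda:=G\sqrt{2/n_{t+1}}$, where $G$ is an independent standard normal variable. The formula $\E e^{bG+cG^2}=(1-2c)^{-1/2}e^{b^2/(2-4c)}$ for $c<1/2$ gives $Z_{t+1}=\E_G\,e^{\lambda Y_{t+1}}$, and then
\[
  \E[Z_{t+1}\mid\F_t]\le\E_G\,e^{\lambda Y_t+\lambda^2v_t/8}
  =\sqrt{2-\theta}\,Z_t^\theta
  \le(\sqrt e)^{1-\theta}Z_t^\theta
  \le\max\{\sqrt e,Z_t\}\le Z_t+1 .
\]
So $\E Z_t\le t$, and Markov's inequality applies.
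\end{proof}

Apply the lemma with $n_t=N^\alpha_t(s,a)$ and $Y_t=n_t(\hat r^\alpha_t-r^\alpha)(s,a)$. Its hypothesis holds by Hoeffding's lemma. For each $t$, except with probability $\delta/(4t^2)$, all triples with a positive count satisfy
\begin{equation}\label{eq:rew}
  |\hat r^\alpha_t(s,a)-r^\alpha(s,a)|\le\sqrt{\log(4SA\aleph t^3/\delta)\big/N^\alpha_t(s,a)} .
\end{equation}
This is within the first radius in \eqref{eq:conf}.

For transitions we use $\|\hat p-p\|_1=2\max_U|\hat p(U)-p(U)|$, where $U$ ranges over sets of states. Take $n_t=N_t(s,a)$, $Y_t=n_t(\hat p_t-p)(U\mid s,a)$ and $x=\frac72S\log(2At/\delta)$. The hypothesis holds by Hoeffding's lemma and the independence of the agents' outcomes. Hence some $p(\cdot\mid s,a)$ is implausible at step $t$ with probability at most
\[
  SA\,2^S\,t\,\big(\tfrac{\delta}{2At}\big)^{3S}\le S4^{-S}\delta/t^2\le\delta/(4t^2).
\]
When a count is zero, the corresponding radius admits every reward or distribution. So outside an event of probability $\sum_t\delta/(2t^2)<5\delta/6$, \eqref{eq:rew} holds and the true values are plausible at all steps.

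\subsection{Optimism}

\begin{lemma}\label{lem:opt}
Suppose that the true values are plausible when agent $\alpha$ starts an episode at step $\tau$ and computes $u$. Put $g:=\max_s(\Phi u-u)(s)$ and $w:=u/\max\{1,g\}$. Then $\spn(w)\le D$, and in each state $s$ the maximizers $\tilde r,\tilde p$ in \eqref{eq:op} satisfy
\[
  \rho^{*,\alpha}\le\tilde r+1/\sqrt\tau+\tilde p\cdot w-w(s).
\]
\end{lemma}

\begin{proof}
Since the true values are plausible, $r^\alpha(s,a)+p(\cdot\mid s,a)\cdot u-u(s)\le g$ for all $s,a$. Sum this along any policy started at $s$ in the true MDP, up to a stopping time $\nu$ of finite mean. All increments are bounded, so optional stopping gives
\[
  \E\Big[\sum_{t=1}^{\nu}r^\alpha(s_t,a_t)+u(s_{\nu+1})\Big]-u(s)\le g\,\E\nu .
\]
An optimal policy and deterministic $\nu\to\infty$ give $g\ge\rho^{*,\alpha}\ge0$. A fastest policy from $s$ to $s'$, stopped on arrival, gives $u(s')-u(s)\le gD$. Hence $\spn(w)\le D$.

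By \eqref{eq:stop}, $g\le\tilde r+1/\sqrt\tau+\tilde p\cdot u-u(s)$. Divide by $\max\{1,g\}$, and use $\tilde r\ge0$ and $\rho^{*,\alpha}\le\min\{1,g\}$.
\end{proof}

\subsection{Counting Visits}

A \emph{move} is a pair $(\alpha,t)$ with $t\le T$. For a given move we write $(s,a)=(s^\alpha_t,a^\alpha_t)$, and $\tau$ for the start of its episode. The move is a \emph{repeat} if $\alpha$ has visited $(s,a)$ before. A first visit ends the episode, so every repeat has $N^\alpha_\tau(s,a)\ge1$. By the doubling rule, a repeat is therefore among the first $2N^\alpha_\tau(s,a)$ visits of $\alpha$ to $(s,a)$.

\begin{lemma}\label{lem:count}
Let $I$ be a set of agents and $N^I_t:=\sum_{\alpha\in I}N^\alpha_t$. Then, summing over all repeats of agents in $I$,
\[
  \sum\frac1{\sqrt{N^I_\tau(s,a)}}\le\sqrt{8SA|I|T}.
\]
\end{lemma}

\begin{proof}
Call $N^I_\tau(s,a)$ the count of the repeat. Fix $(s,a)$ and $n\ge1$, and let $\sigma\le T$ be the last step with $N^I_\sigma(s,a)\le n$. A repeat of $\alpha$ at $(s,a)$ with count at most $n$ has $\tau\le\sigma$, so it is among the first $2N^\alpha_\sigma(s,a)$ visits of $\alpha$ to $(s,a)$. Summing over $\alpha\in I$, there are at most $2n$ such repeats at $(s,a)$, and thus at most $2SAn$ in total. Consequently the $j$-th smallest count is at least $j/(2SA)$, and the sum is at most $\sum_{j\le|I|T}\sqrt{2SA/j}\le\sqrt{8SA|I|T}$.
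\end{proof}

\subsection{Summing over Moves}

For each move let $w$ be the vector of Lemma~\ref{lem:opt} for its episode, or $w=0$ if the hypothesis of that lemma fails. In either case $w$ is $\F_t$-measurable and $\spn(w)\le D$. With $r=r^\alpha(s,a)$ and $p=p(\cdot\mid s,a)$ we have the identity
\begin{equation}\label{eq:id}
  \rho^{*,\alpha}-r^\alpha_t
  =\underbrace{\rho^{*,\alpha}-r-p\cdot w+w(s^\alpha_t)}_{\varepsilon^\alpha_t}
  \;+\;\underbrace{r+p\cdot w-r^\alpha_t-w(s^\alpha_{t+1})}_{X^\alpha_t}
  \;+\;\underbrace{w(s^\alpha_{t+1})-w(s^\alpha_t)}_{d^\alpha_t}.
\end{equation}
Put $P:=DS\sqrt{A\aleph TL}$ and $Q:=\aleph\sqrt{SATL}$. We must show that $\Rm\le12P+15Q+\kappa\aleph DSA\log_2(8T)$.

\paragraph{Noise.}
Ordered by step and then by agent, the $X^\alpha_t$ are martingale differences, each in an interval of length $D+1$ determined by the past. By Azuma--Hoeffding,
\begin{equation}\label{eq:noise}
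  \sum X^\alpha_t\le(D+1)\sqrt{\aleph TL}\le(P+Q)/\sqrt{SA}
\end{equation}
holds for all $T$, except with probability $\sum_T(\delta/(8T))^2<\delta/6$. From now on we assume \eqref{eq:rew}, \eqref{eq:noise}, and plausibility of the true values at all steps. Together these have probability at least $1-\delta$.

If $SA=1$, then $\varepsilon^\alpha_t=d^\alpha_t=0$ and \eqref{eq:noise} proves the theorem. If $T\le225SAL$, then $\Rm\le\aleph T\le15Q$. So let $SA\ge2$ and $T>225SAL$. Then $S\le T$ and $\aleph SA\le Q/15$. Also $T>450$, so that $L>8$.

\paragraph{Telescoping terms.}
Over one episode of one agent, cut off at $T$ if necessary, the $d^\alpha_t$ sum to at most $D$. A triple that has doubled $j$ times has at least $2^{j-1}$ visits, so it doubles at most $1+\log_2T$ times. The episodes of a given agent can be ended by $\kappa SA$ triples. Hence that agent has at most $1+\kappa SA(1+\log_2T)\le\kappa SA\log_2(4T)$ episodes, and
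\begin{equation}\label{eq:tel}
  \sum d^\alpha_t\le\kappa\aleph DSA\log_2(4T).
\end{equation}

\paragraph{Estimation errors.}
There are at most $\aleph SA$ first visits, and each has $\varepsilon^\alpha_t\le1+D$. For a repeat, Lemma~\ref{lem:opt} gives
\[
  \varepsilon^\alpha_t\le(\tilde r-r)+\frac1{\sqrt\tau}+(\tilde p-p)\cdot w
  \le\Big(\sqrt7+2+\frac1{\sqrt8}\Big)\sqrt{\frac{L}{N^\alpha_\tau(s,a)}}+D\sqrt{\frac{14SL}{N_\tau(s,a)}}.
\]
For the first term we used \eqref{eq:conf} and \eqref{eq:rew}, whose reward logarithms are at most $2L$ and $4L$ because $S,\tau\le T$. For the second we used $N^\alpha_\tau(s,a)\le\tau$ and $L>8$. For the third we used $(\tilde p-p)\cdot w\le\frac12\|\tilde p-p\|_1\spn(w)$ and the plausibility of $\tilde p$ and $p$.

The constant in parentheses is less than 5. Apply Lemma~\ref{lem:count} with $I=\{\alpha\}$ for each agent, and once with $I$ the set of all agents. This gives
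\begin{equation}\label{eq:err}
  \sum\varepsilon^\alpha_t\le5\sqrt8\,Q+\sqrt{112}\,P+Q/15+\aleph DSA .
\end{equation}
By \eqref{eq:id}, adding \eqref{eq:noise}, \eqref{eq:tel} and \eqref{eq:err} yields
\[
  \Rm\le\Big(\sqrt{112}+\tfrac1{\sqrt2}\Big)P+\Big(5\sqrt8+\tfrac1{\sqrt2}+\tfrac1{15}\Big)Q+\kappa\aleph DSA\log_2(8T).
\]
The two coefficients are less than $11.3$ and $14.92$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

There are two states, $s_+$ and $s_-$, and all agents start in $s_+$. In $s_+$ the \emph{good} action gives reward 1 and stays, while the \emph{bad} action gives reward 0 and leads to $s_-$. In $s_-$ both actions give reward 0 and lead to $s_+$ with probability $1/(2T)$. Thus $D=2T$ and $\rho^{*,\alpha}=1$, and no agent has negative regret.

The first actions are chosen before any feedback, so their distribution does not depend on which action is bad. One of the two actions is chosen by at least half of the agents with probability at least $1/2$. Let this be the bad one, and condition on first actions for which $n\ge\aleph/2$ agents choose it.

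Each of these agents has returned to $s_+$ by step $t$ with probability at most $(t-1)/(2T)$. Its expected total reward up to step $T$ is therefore at most $T/4$. By Markov's inequality, with conditional probability at least $1/2$ the $n$ agents together collect at most $nT/2$. In that case $\Rm\ge nT/2\ge\aleph T/4$. \qed

\begin{thebibliography}{99}

\bibitem{AGA}
M.~Agarwal, B.~Ganguly, and V.~Aggarwal.
Communication efficient parallel reinforcement learning.
arXiv:2102.10740, 2021.

\bibitem{BT}
P.~L. Bartlett and A.~Tewari.
REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs.
In \emph{Uncertainty in Artificial Intelligence}, 2009.

\bibitem{CBL}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{Chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan.
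Parallelizing contextual bandits.
arXiv:2105.10590, 2021.

\bibitem{CQRZ}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
Self-normalized martingales and uniform regret bounds for linear regression.
arXiv:2605.01628, 2026.

\bibitem{FPL}
R.~Fruit, M.~Pirotta, and A.~Lazaric.
Improved analysis of UCRL2 with empirical Bernstein inequality.
arXiv:2007.05456, 2020.

\bibitem{JOA}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{OVR}
I.~Osband and B.~Van Roy.
Model-based reinforcement learning and the eluder dimension.
arXiv:1406.1853, 2014.

\bibitem{RVR}
D.~Russo and B.~Van Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{Advances in Neural Information Processing Systems}, 2013.

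\bibitem{TO}
A.~Tuynman and R.~Ortner.
Quantification of transfer in reinforcement learning via regret bounds for learning agents.
arXiv:2202.01182, 2022.

\bibitem{W}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical Report HPL-2003-97, Hewlett-Packard Laboratories, 2003.

\end{thebibliography}

\end{document}
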